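# A Short Proof of Expansion for Randomized Multi-Pulse Time-of-Flight Mass Spectrometry

Claude

*Autonomous unpublished manuscript*

**Abstract**—A time-of-flight mass spectrometer that is pulsed at random times records the convolution of a mass spectrum with a random binary sequence. A theorem of Moore, Massimino, and Davenport states that, for a Bernoulli($p$) sequence of length $m=\Omega(k^3\log\frac nk)$, the $n$-column convolution matrix is a $(k,\epsilon)$ *bipartite expander* with high probability if $kp<2\epsilon\beta$ for a constant $\beta<1$. We give a short, self-contained proof based on one product inequality, which compares an autocorrelation of the sequence directly with its number of pulses. The proof needs only $m\ge k^3$, works for every $n$, and keeps the same upper limit on $p$. It assumes that the expected number of pulses satisfies $mp\ge Ck$, where $C$ depends on $\epsilon$ and $\beta$. This holds automatically in the intended regime $p\asymp 1/k$. The printed statement has no lower limit on $p$ and is false without one: for $\epsilon<1/2$ and $n\ge m$, we show that our lower limit is the right one up to the value of $C$.

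## I. INTRODUCTION

In *time-of-flight mass spectrometry* (TOFMS), an electric pulse launches a packet of ions toward a detector, and the arrival times reveal which species are present. Many packets are needed to suppress noise, and waiting for each to land before launching the next is slow. When the spectrum is *sparse*, several packets can be kept in flight and their contributions separated afterwards. Both pseudorandom modulation [1] and random firing times [2] have been used for this purpose.

Moore, Massimino, and Davenport [3] asked how frequently such an instrument may fire. Their main theorem says that, for spectra with $k$ species, a firing probability of order $1/k$ makes the sensing matrix a bipartite expander, a property that leads to sparse recovery guarantees [4]. Their proof, the only one we know of, takes union bounds over sets of columns and over the pairs within each set. It splits each column overlap into two sums of independent variables, applies a Chernoff bound to each sum, and matches the resulting threshold to the random number of pulses.

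Standard arguments already remove the union bound over sets. Haupt, Bajwa, Raz, and Nowak [5] control random Toeplitz matrices through pairs of columns, and Kravitz [6, Sec. 4] controls the autocorrelations of a random binary sequence one lag at a time. Both, however, still split the dependent sums and apply a concentration theorem to the pieces.

Here we remove these steps as well. An overlap at lag $s$ counts the pulses that are followed by another pulse $s$ steps later. If the sequence is read in time order, each pulse has probability at most $p$ of being so followed, whatever has happened in between. This gives a one-line bound on the overlap in terms of the actual number of pulses, and Markov's inequality then finishes the proof. The product that we use is an exponential supermartingale of the classical kind studied by Freedman [7], and sequential exposure has been applied to shifted products of random signs in [8, App. A.2]. The passage from small overlaps to expansion is the same as in [3] and also appears in [9, Thm. 4]. Our contribution is the resulting short proof, which uses none of these results as a black box, and a correction to the statement at very low pulsing rates.

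## II. A MODEL OF THE MULTI-PULSE SYSTEM

We use the model of [3]. The firing sequence $a\in\{0,1\}^m$ has independent entries with $\mathbb P(a_h=1)=p>0$, and we set $a_h=0$ for $h\notin\{1,\dots,m\}$. A spectrum $x\in\mathbb R^n_+$ produces the noiseless response $a*x=Ax$, where
$$A_{ij}=a_{i-j+1},\qquad 1\le i\le m+n-1,\quad 1\le j\le n.$$
Define the number of pulses and the autocorrelation at lag $s\ge1$ by
$$d=\sum_{h=1}^m a_h,\qquad R_s=\sum_{h=1}^m a_{h-s}a_h .$$
Every column of $A$ contains $d$ ones, and distinct columns $j$ and $j'$ have exactly $R_{|j-j'|}$ ones in common. Since $|j-j'|<n$ and $R_s=0$ for $s\ge m$, only the lags $1\le s<\min(m,n)$ matter.

For a set $S$ of columns, let $\mathcal A(S)$ be the set of rows in which some column of $S$ has a one. The class $\mathcal E(k,\epsilon)$ of expander adjacency matrices is defined by
$$A\in\mathcal E(k,\epsilon)\iff |\mathcal A(S)|\ge(1-\epsilon)d|S|\ \text{ whenever } |S|\le k. \tag{1}$$
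Logarithms are natural throughout.

## III. EXPANSION OF THE SENSING MATRIX

The following is Theorem 1 of [3], with a weaker requirement on $m$, an explicit failure probability, and the lower limit on $p$ that Section IV shows to be needed.

**Theorem 1.** *For all $\epsilon,\beta\in(0,1)$ there are constants $C,c>0$, depending only on $\epsilon$ and $\beta$, with the following property. Let $a\in\{0,1\}^m$ have independent Bernoulli($p$) entries, where*
$$m\ge k^3,\qquad kp\le 2\epsilon\beta,\qquad mp\ge Ck .$$
*Then, for every $n$, the convolution matrix $A$ satisfies*
$$\mathbb P\big(A\notin\mathcal E(k,\epsilon)\big)\le e^{-mp/7}+\frac1m\,e^{-cmp/k}. \tag{2}$$
*In particular, the failure probability tends to zero as $mp\to\infty$.*

*Proof.* Put $q=2\epsilon/k$. If $R_s\le qd$ for all $1\le s<\min(m,n)$, then every set $S$ of $\ell\le k$ columns satisfies
$$|\mathcal A(S)|\ge d\ell-\binom{\ell}{2}qd\ge(1-\epsilon)d\ell .$$
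So $A$ can fail to expand only if $R_s>qd$ at one of these lags.

Let $z=\sqrt{q/p}$, so that $z\ge\beta^{-1/2}>1$ and $pz=q/z\le q\sqrt\beta$. From $z-1\le z\log z$ we get $\mathbb E\,z^{a_h}=1+p(z-1)\le z^{pz}$. Therefore
$$\mathbb E\,z^{R_s-pzd}\ \le\ \mathbb E\prod_{h=1}^m z^{\,a_{h-s}(a_h-pz)}\ \le\ 1. \tag{3}$$
The first inequality holds because $\sum_{h=1}^m a_{h-s}\le d$. For the second, condition on $a_1,\dots,a_{h-1}$. This fixes the earlier factors, and the $h$th factor is either $1$ or $z^{a_h-pz}$, so its conditional mean is at most $1$.

Write $t=mp/k$ and $\gamma=\epsilon(1-\sqrt\beta)$. If $R_s>qd$, then either $d<mp/2$ or
$$R_s-pzd>(1-\sqrt\beta)\,q\,\frac{mp}{2}=\gamma t .$$
Apply Markov's inequality to $2^{-d}$ in the first case and to $z^{R_s-pzd}$ in the second. Summing the second case over the lags gives
$$\begin{aligned}\mathbb P\big(A\notin\mathcal E(k,\epsilon)\big)&\le 2^{mp/2}\Big(1-\frac p2\Big)^m+\min(m,n)\,z^{-\gamma t}\\ &\le e^{-mp/7}+\min(m,n)\,z^{-\gamma t}.\end{aligned} \tag{4}$$

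It remains to absorb the factor $\min(m,n)\le m$. Since $z\ge\beta^{-1/2}$, we can choose $C=C(\epsilon,\beta)$ so that $(t/(2\epsilon))^6\le z^{\gamma t/2-12}$ whenever $t\ge C$. Then $m\ge k^3$ gives
$$m^2\le\Big(\frac m{k^2}\Big)^6=\Big(\frac{tz^2}{2\epsilon}\Big)^6\le z^{\gamma t/2}.$$
Hence $mz^{-\gamma t}\le m^{-1}z^{-\gamma t/2}\le m^{-1}\beta^{\gamma t/4}$, which proves (2) with $c=\frac\gamma4\log\frac1\beta$. $\square$

To recover the setting of [3], write its length assumption as $m\ge C_0k^3\log\frac{en}{k}$ with $C_0$ sufficiently large, which is the form used in its proof. If $C_0\ge\max(1,C)$, then $m\ge k^3$, and the condition $mp\ge Ck$ holds automatically for every
$$p\ge\frac1{k^2\log(en/k)} .$$
It likewise holds whenever $kp\ge\eta$ for a fixed $\eta>0$, provided $C_0\ge\max(1,C/\eta)$. In this last regime, which is the one recommended in [3], the right side of (2) is $e^{-\Omega(m/k)}+e^{-\Omega(m/k^2)}$. These exponents have the same orders as those in [3, Eq. (5)], and the prefactor $k^2(en/k)^k$ appearing there is gone.

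## IV. FAILURE AT LOW PULSING RATES

The statement in [3] places no lower limit on $p$, and in that literal form it is false. The obstruction is the familiar fact that the sumset of a set with itself contains the coincidences $h+j=j+h$. We consider $\epsilon<1/2$, the range in which the RIP-1 estimate $\|Ax\|_1\ge(1-2\epsilon)d\|x\|_1$ for $k$-sparse $x$ [4] is informative.

**Proposition 2.** *Fix $0<\epsilon<1/2$ and let $n\ge m$. Every sequence $a\in\{0,1\}^m$ with*
$$\frac1{1-2\epsilon}<d<\frac{k-1}{2\epsilon} \tag{5}$$
*has $A\notin\mathcal E(k,\epsilon)$. Consequently, for Bernoulli($p$) sequences with $mp\to\infty$ and $mp\le k$, we have $\mathbb P(A\in\mathcal E(k,\epsilon))\to0$.*

*Proof.* Let $T=\{h:a_h=1\}$ and $\ell=\min(k,d)$. Whether $\ell=k$ or $\ell=d$, condition (5) gives $\ell-1>2\epsilon d$. Because $n\ge m$, we may choose a set of columns $S\subseteq T$ with $|S|=\ell$. The rows in $\mathcal A(S)$ are the numbers $h+j-1$ with $(h,j)\in T\times S$. For distinct $h,j\in S$, the pairs $(h,j)$ and $(j,h)$ give the same row, so
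$$|\mathcal A(S)|\le d\ell-\binom\ell2<(1-\epsilon)d\ell ,$$
contrary to (1).

If $mp\to\infty$, Chebyshev's inequality shows that $d/(mp)\to1$ in probability. When also $mp\le k$, condition (5) holds with probability tending to one, since $2\epsilon<1$. $\square$

For example, take $m=n=k^4$ and $p=k^{-3}$. For large $k$ these values meet every hypothesis printed in [3, Thm. 1], yet the probability of expansion tends to zero. The step that fails in [3] is the estimate $\mathbb P(\Lambda\ge u)\le\exp(-(u-\mu)^2/(2\mu))$ for a binomial variable $\Lambda$ with mean $\mu<u$. A bound of this form is valid for the lower tail, but not in general for the upper tail. When $\mu$ is small, $\mathbb P(\Lambda\ge1)$ is about $\mu$, whereas the estimate would make it exponentially small in $1/\mu$.

Thus, for $\epsilon<1/2$, any version of the theorem that holds for all $n$ needs the hypothesis $mp\ge Ck$, up to the value of $C$, apart from the degenerate case of a bounded expected number of pulses. We make no claim about smaller values of $p$ when $n<m$ or $\epsilon\ge1/2$.

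## V. DISCUSSION

The assumption $m\ge k^3$ enters the proof only after (4), and it can be relaxed at the pulsing rates of practical interest. If $kp=\eta$ for a fixed $0<\eta\le2\epsilon\beta$, then (4) gives
$$\mathbb P\big(A\notin\mathcal E(k,\epsilon)\big)\le e^{-\eta m/(7k)}+m\,e^{-2c\eta m/k^2}.$$
This is small for every $n$ once $m\ge C'k^2\log(2k)$, with $C'$ sufficiently large in terms of $\epsilon$, $\beta$, and $\eta$. For $\epsilon<1/2$ and $n\ge m$, Proposition 2 shows that $m=\lfloor k^2/\eta\rfloor$ does not suffice as $k\to\infty$. In that setting, the required length is therefore determined up to a logarithmic factor.

The authors of [3] also point out that real instruments impose a minimum interval between pulses. Such a constraint destroys the independence on which splitting relies, but (3) uses only the bound $\mathbb P(a_h=1\mid a_1,\dots,a_{h-1})\le p$. For any firing rule with this property and $kp\le2\epsilon\beta$, replacing $mp/2$ by an arbitrary $D>0$ in the proof gives
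$$\mathbb P\big(A\notin\mathcal E(k,\epsilon)\big)\le\mathbb P(d<D)+\min(m,n)\,\beta^{\gamma D/k}.$$
This applies, for instance, to an instrument that rests for a fixed time after each pulse and otherwise fires with probability $p$. To establish expansion for such a design, it is enough to check that it fires sufficiently many pulses.
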